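# A short proof of the 1.5 bound for parallel machine scheduling with rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ jobs must be either processed without preemption on one of $m$ identical parallel machines or rejected at a penalty. The goal is to minimize the makespan plus the total penalty. Ou, Zhong and Wang (2015) obtained a worst-case bound of $1.5+\epsilon$ in $O(n\log n+n/\epsilon)$ time. We give a short, self-contained proof of a stronger statement: for arbitrary $m$, a two-step greedy rule attains the bound $1.5$ in $O(n\log n)$ time.

*Keywords:* Scheduling; Rejection; Heuristic; Worst-case bound

## 1. Introduction

A producer with limited capacity may prefer to turn down or outsource some orders, and must then choose the orders and their schedule together. Models of this kind are surveyed by Slotnick (2011) and by Shabtay, Gaspar, and Kaspi (2013).

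The parallel machine model is due to Bartal, Leonardi, Marchetti-Spaccamela, Sgall, and Stougie (2000). For its off-line version they gave an approximation scheme and an $O(n\log n)$ heuristic with a worst-case bound of $2-\frac1m$. Ou, Zhong, and Wang (2015) lowered the bound to $1.5+\epsilon$ with a running time of $O(n\log n+n/\epsilon)$. Their method first runs the heuristic of Bartal et al., which settles the instances with a small optimal makespan. It then tries a grid of makespan estimates $T$. For each estimate it selects jobs of total processing time about $mT$ that fit within makespan $1.5T$. For the right estimate, the rejected penalty is shown to be at most $1.5$ times that of an optimal solution.

Ou and Zhong (2017a) treat a variant with a limit on the number of rejected jobs. They obtain the bound $1.5+\epsilon$ in $O(n\log n+nm^2/\epsilon)$ time by LP relaxation and bin packing. For the model studied here, bounds of $\frac43+\epsilon$ (Ou & Zhong, 2017b) and $\frac32-\frac1{2m}$ (Liu & Lu, 2020) have also been reported, to our knowledge with larger running times. We have not been able to consult the full texts of these three papers, and we use none of their results.

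In this paper we reprove the theorem of Ou et al. (2015) and remove $\epsilon$ from both the bound and the running time. The simplification comes from filling the machines only to *half* of the estimated capacity. A selection must respect two limits: one on its total processing time, and one on its number of long jobs. With the target $mT/2$, the two never have to be handled together. Below the target there are automatically fewer than $m$ long jobs. Above it, processing time can be charged at the fixed price $1/m$ per unit.

The other ingredients are known. The comparison of a job's penalty with its processing time divided by $m$ is from Bartal et al. (2000). Estimating the makespan and favouring jobs with a high penalty per unit of time follow Ou et al. (2015), and the ratio rule itself is the knapsack rule of Dantzig (1957). Treating long jobs separately is standard in dual approximation (Hochbaum & Shmoys, 1987). The accepted jobs are placed by list scheduling (Graham, 1966).

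Formally, there are $m$ identical machines, available from time zero, and a set $J=\{J_1,\dots,J_n\}$ of $n>m$ jobs. Job $J_j$ has processing time $p_j>0$ and penalty $w_j>0$. For $S\subseteq J$, write $p(S)$ and $w(S)$ for the total processing time and the total penalty of $S$. A solution consists of a set $A\subseteq J$ of accepted jobs and a non-preemptive schedule of $A$. Its value is the makespan (zero if $A=\emptyset$) plus $w(J\setminus A)$. The problem of minimizing this value is denoted by $P|rej|C_{\max}+\sum w_j$. It contains $P||C_{\max}$ and is therefore strongly NP-hard (Garey & Johnson, 1979). Running times count arithmetic operations and comparisons.

## 2. Heuristic

Fix an optimal solution. Let $A^*$ be its accepted set, $R^*=J\setminus A^*$ its rejected set, $C^*_{\max}$ its makespan, and $Z^*=C^*_{\max}+w(R^*)$ its value. When $m=1$, it is optimal to accept exactly the jobs with $p_j<w_j$, and our heuristic does so. From now on let $m\ge2$.

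The plan is as follows. For each estimate $T$ we select a job set $A_T$. Lemma 1 bounds its makespan, and Lemma 2 bounds the penalty lost by selecting it. The two bounds contain the same term with opposite signs, so adding them gives the worst-case bound. Lemma 3 gives the running time.

### 2.1. Selecting the jobs

The *gain* of $J_j$ is $w_j-p_j/m$, and its *ratio* is $w_j/p_j$. A job is *profitable* if its gain is positive, that is, if its ratio exceeds $1/m$.

Given $T\ge0$, call $J_j$ *short* if $p_j\le T/2$, *long* if $T/2<p_j\le T$, and *eligible* in either case. A set of eligible jobs is *$T$-admissible* if it contains at most $m$ long jobs. In the following procedure, ties are broken by job index.

**Procedure Select($T$).**

*Step 1.* Let $A$ consist of all profitable short jobs and the $m$ profitable long jobs of largest gain (all of them, if there are fewer than $m$).

*Step 2.* While $p(A)<mT/2$ and some eligible job lies outside $A$, add to $A$ such a job of largest ratio.

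Let $A_T$ be the resulting set, and put

$$
\ell_T=\max\Big\{\frac{p(A_T)}{m},\ \frac T2\Big\},\qquad U_T=\frac T2+\ell_T+w(J\setminus A_T).
$$

Any $m$ long jobs have total processing time greater than $mT/2$. Hence

$$
\text{Step 2 adds a job only when $A$ contains fewer than $m$ long jobs.}\tag{1}
$$

**Lemma 1.** *The jobs of $A_T$ can be scheduled with makespan at most $T/2+\ell_T$, which gives a solution of value at most $U_T$.*

**Proof.** By Step 1 and (1), $A_T$ has at most $m$ long jobs. Start them at time zero on separate machines, so that they finish by $T\le T/2+\ell_T$. Then append the short jobs one at a time, each to a least loaded machine. Each starts by time $p(A_T)/m\le\ell_T$ and takes at most $T/2$. □

**Lemma 2.** *Let $C\ge T$, and let $S$ be a $T$-admissible set with $p(S)\le mC$. Then*

$$
w(S)-w(A_T)\le C-\ell_T .
$$

**Proof.** If $p(A_T)<mT/2$, then $A_T$ contains every eligible job, so the left side is at most $0$, while the right side is $C-T/2\ge0$. We may therefore assume that $\ell_T=p(A_T)/m$, which gives

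$$
p(S)-p(A_T)\le m\,(C-\ell_T).\tag{2}
$$

*Case 1: Step 2 adds no job.* Step 1 selects a $T$-admissible set of maximum total gain. Thus $w(S)-p(S)/m\le w(A_T)-p(A_T)/m$, and the claim follows from (2).

*Case 2: Step 2 adds a job.* Let $\rho$ be the ratio of the last job added. By (1), Step 1 took every profitable eligible job, so $\rho\le1/m$. Consequently all jobs of $A_T$ have ratio at least $\rho$, and all other eligible jobs have ratio at most $\rho$. Together with (2), this gives

$$
w(S)-w(A_T)\le\rho\,p(S\setminus A_T)-\rho\,p(A_T\setminus S)\le\rho m\,(C-\ell_T).
$$

The last job added has processing time at most $T$, and $m\ge2$, so $p(A_T)<mT/2+T\le mC$. Hence $C-\ell_T>0$, and the claim follows from $\rho m\le1$. □

### 2.2. The heuristic and its worst-case bound

The class of a job changes only when $T$ reaches a value in

$$
\mathcal T=\{0\}\cup\{p_j,\ 2p_j : j=1,\dots,n\}.
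$$

**Heuristic H.** Find $T\in\mathcal T$ that minimizes $U_T$. Schedule $A_T$ as in Lemma 1 and reject all other jobs.

**Lemma 3.** *Heuristic **H** can be implemented in $O(n\log n)$ time.*

**Proof.** List the eligible jobs in three blocks, breaking ties by index:

1. the profitable short jobs, by index;
2. the profitable long jobs, by non-increasing gain;
3. the unprofitable jobs, by non-increasing ratio.

Let $b_1$ and $b_2$ be the sizes of the first two blocks. Step 1 takes the first $b_1+\min\{b_2,m\}$ jobs. By (1), Step 2 acts only if $b_2<m$, and it then continues along the list. So $A_T$ is the longer of two prefixes: the one taken in Step 1, and the shortest one of total processing time at least $mT/2$ (the whole list, if there is none).

Sort $\mathcal T$ and let $T$ increase through it. Job $J_j$ enters the list at $T=p_j$ and, if profitable, moves from block 2 to block 1 at $T=2p_j$. This makes at most $3n$ insertions and deletions. Maintain $b_1$ and $b_2$, and keep the list in a balanced search tree. Each node stores the number, total processing time and total penalty of the jobs in its subtree. An update takes $O(\log n)$ time (Cormen, Leiserson, Rivest, & Stein, 2009, Chapter 14), and one descent from the root finds either prefix together with its totals. Thus all values $U_T$ are obtained in $O(n\log n)$ time.

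Finally, the chosen set is rebuilt by sorting and scheduled with a heap of machine loads, again in $O(n\log n)$ time. □

**Theorem 1.** *For any number of machines, **H** runs in $O(n\log n)$ time and returns a solution to $P|rej|C_{\max}+\sum w_j$ of value at most*

$$
Z^*+\tfrac12C^*_{\max}\le1.5\,Z^*.
$$

*In particular, for every $\epsilon>0$, the worst-case bound $1.5+\epsilon$ is attained in $O(n\log n+n/\epsilon)$ time.*

**Proof.** The case $m=1$ was settled above, and Lemma 3 gives the running time. Let $T$ be the largest element of $\mathcal T$ with $T\le C^*_{\max}$.

Every job $J_j\in A^*$ has $p_j\le C^*_{\max}$, and hence $p_j\le T$ by the choice of $T$. If $J_j$ is long, then $2p_j>T$, and hence $2p_j>C^*_{\max}$ for the same reason. So no two long jobs share a machine in the optimal schedule, and $A^*$ is $T$-admissible.

Since $p(A^*)\le mC^*_{\max}$, Lemma 2 applies with $S=A^*$ and $C=C^*_{\max}$. It yields

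$$
U_T=\frac T2+\ell_T+\big(w(A^*)-w(A_T)\big)+w(R^*)\le\frac T2+C^*_{\max}+w(R^*)\le Z^*+\frac12C^*_{\max}.
$$

By Lemma 1 and the minimization in **H**, the returned solution has value at most $U_T$. □

**Remark.** The search tree is not needed for the original statement with $1.5+\epsilon$. Following Ou et al. (2015), compute $Z_0\in[Z^*,2Z^*]$ in $O(n\log n)$ time (Bartal et al., 2000, Theorem 5.1). Then try $T=tZ_0/K$ for $t=0,\dots,K$, where $K=\lceil3/\epsilon\rceil$. Once the jobs are sorted by gain and by ratio, each trial takes $O(n)$ time. For the least trial value $T\ge C^*_{\max}$, the set $A^*$ is $T$-admissible and $T\le C^*_{\max}+\frac23\epsilon Z^*$. Lemma 2 with $S=A^*$ and $C=T$ then gives $U_T\le1.5T+w(R^*)\le(1.5+\epsilon)Z^*$.

## 3. Conclusions

Problem $P|rej|C_{\max}+\sum w_j$ admits a worst-case bound of $1.5$ in $O(n\log n)$ time. The proof consists of a list scheduling bound and one comparison of a greedy set with the optimal set. It would be interesting to know whether a similarly short argument gives the bound $\frac43$ in the same running time.
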